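# Gradient-Type Methods with an Inexact Gradient under the Polyak–Łojasiewicz Condition: How Small a True Gradient Can Be Guaranteed

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuruzov, Stonyakin and Alkousa compare early-stopped gradient methods by the ratio $\|\nabla f(\widehat x)\|/\Delta$, where $\widehat x$ is the output point and $\Delta$ is the noise level in the gradient. We ask for the smallest ratio that a deterministic method can guarantee from polynomially many inexact gradients. For smooth functions with the Polyak–Łojasiewicz condition and condition number $\kappa$, the answer is $2-\Theta(1/\kappa)$. If the function is also convex, or even strongly convex, it is $2-\Theta(1/\log^2\kappa)$. Both orders are attained by gradient descent with an output rule that does not use $\Delta$. For strongly convex functions every fixed ratio in $(1,2)$ can still be reached, but for large fixed $\kappa$ this takes $e^{\Theta(n)}$ queries in dimension $n$.

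## 1 Introduction

The Polyak–Łojasiewicz condition (PL-condition) gives linear convergence of gradient descent without convexity [11, 7]. If the gradient is available only up to an additive error of norm at most $\Delta$, the convergence lasts until the residual is of order $\Delta^2/\mu$, where $\mu$ is the PL constant. After that the method has to decide which point to return. For other models of inexactness, see [5].

Polyak, Kuruzov and Stonyakin [12] stop when the norm of the inexact gradient falls below $\sqrt6\,\Delta$ or $2\Delta$. Kuruzov, Stonyakin and Alkousa [8] adapt this rule to an unknown $\Delta$. Their experiments record the ratio $\|\nabla f(\widehat x)\|/\Delta$ at the output, and the values range from $0.68$ to $15.67$. It is natural to ask which value of this ratio can be guaranteed.

Two kinds of estimates are known. The first concerns an average or best iterate. The mean square of the true gradient along the trajectory is asymptotically at most $\Delta^2$ (see [1] and (3) below), and Vasin, Tyurin and Gasnikov [16] recently bounded the best iterate for an adaptive method. These estimates do not say which iterate is good. The second kind concerns a threshold on the computable inexact gradient [12, 8, 3]. A threshold below $\Delta$ may never be reached, so this approach certifies nothing better than $2\Delta$. Limits of biased derivatives in stochastic non-convex problems are studied in [15]. We know of no work that determines what the PL-condition or convexity gains between $\Delta$ and $2\Delta$.

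In this paper we determine this gain up to absolute constants. It has order $1/\kappa$ under the PL-condition and order $1/\log^2\kappa$ in the convex case. The main construction shows that even strongly convex minimization contains a hard fixed-point problem once the required ratio is slightly below 2.

Several tools come from elsewhere. Comparing an iterate with all its predecessors follows the last-iterate analysis of Shamir and Zhang [14]. The vector field of Sect. 5.2 is a version of the construction of Hirsch, Papadimitriou and Vavasis [6]; Euclidean and infinite-dimensional counterparts appear in [13, 9]. The maximum is smoothed as in [10]. Spreading a defect of convexity over many scales is suggested by the instability of approximate convexity in high dimension [4].

Sect. 2 states the problem. Sects. 3 and 4 give the methods for the PL case and the convex case. Sect. 5 constructs the worst-case examples and collects the results in Theorem 6.

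## 2 Problem Statement and Basic Definitions

The norm is Euclidean, $t_+=\max\{t,0\}$, and $C$ denotes positive absolute constants that may change from line to line.

**Definition 1.** A differentiable function $f:\mathbb R^n\to\mathbb R$ is *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. It satisfies the *PL-condition* with constant $\mu\in(0,L]$ if it has a minimum value $f^*$ and
$$\|\nabla f(x)\|^2\geqslant 2\mu\,(f(x)-f^*)\qquad\forall x\in\mathbb R^n. \tag{1}$$

We write $\kappa=L/\mu$. Every $\mu$-strongly convex function satisfies (1). An *inexact gradient* is any map $\widetilde\nabla f$ such that
$$\|\widetilde\nabla f(x)-\nabla f(x)\|\leqslant\Delta\qquad\forall x\in\mathbb R^n. \tag{2}$$
A *method* is a deterministic procedure that receives $L,\mu,\Delta$ and a starting point $x_{\rm in}$. It evaluates $\widetilde\nabla f$ at adaptively chosen points and returns a point $\widehat x$, which need not have been queried. Function values are discussed in Remarks 2 and 3.

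**Definition 2.** A ratio $c$ is *attainable* on a class of functions if some method guarantees $\|\nabla f(\widehat x)\|\leqslant c\Delta$ with a number of queries polynomial in $n$, for fixed $c$ and $\kappa$. The guarantee must hold for all $n$, all $f$ in the class, all inexact gradients, and all starting points with $f(x_{\rm in})-f^*\leqslant2\Delta^2/\mu$. The infimum of the attainable ratios is denoted by

- $c_{\rm PL}(\kappa)$ for $L$-smooth functions satisfying (1);
- $c_{\rm cvx}(\kappa)$ for the convex functions among them;
- $c_{\rm sc}(\kappa)$ for the $\mu$-strongly convex functions among them.

Clearly $c_{\rm sc}\leqslant c_{\rm cvx}\leqslant c_{\rm PL}$.

Consider the steps $x_{k+1}=x_k-\gamma g_k$ with $\gamma=\theta/L$ and $0<\theta\leqslant1$, and write
$$g_k=\widetilde\nabla f(x_k),\qquad r_k=\|g_k\|,\qquad p_k=\nabla f(x_k).$$
By (2), $2\langle p_k,g_k\rangle\geqslant\|p_k\|^2+r_k^2-\Delta^2$. Smoothness therefore gives
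$$\frac2\gamma\bigl(f(x_k)-f(x_{k+1})\bigr)\geqslant\|p_k\|^2+(1-\theta)r_k^2-\Delta^2. \tag{3}$$
Together with (1), this yields
$$2\mu(f(x_{k+1})-f^*)\leqslant(1-\gamma\mu)\,2\mu(f(x_k)-f^*)+\gamma\mu\bigl(\Delta^2-(1-\theta)r_k^2\bigr). \tag{4}$$

Both algorithms below begin with a *warm-up* of $N$ steps of size $1/L$ from $x_{\rm in}$. Its last point is called $x_0$. By (4),
$$2\mu(f(x_0)-f^*)\leqslant\Delta_N^2:=\Delta^2+2\mu e^{-N/\kappa}(f(x_{\rm in})-f^*).$$
So $\Delta_N\to\Delta$ linearly, and the restriction on the starting point in Definition 2 is harmless.

Condition (2) also holds with $\Delta_N$. In the derivations of Sects. 3 and 4 we therefore write $\Delta$ for $\Delta_N$. Then (4) gives
$$0\leqslant f(x_k)-f^*\leqslant\frac{\Delta^2}{2\mu}\qquad\forall k\geqslant0. \tag{5}$$

## 3 Gradient Descent with an Output Rule Adaptive to the Noise Level

By (4), large inexact gradients in the recent past imply that the residual is now small. Algorithm 1 therefore compares the current inexact gradient with its moving average.

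> **Algorithm 1.** Output rule for the PL-condition and unknown $\Delta$.
>
> **Require:** $x_{\rm in}$, $L$, $\mu$, $N$, $\theta\in(0,1)$.
> 1. Obtain $x_0$ by the warm-up. Set $\gamma=\theta/L$, $J=\lceil\kappa/\theta^2\rceil$, $R_0=0$.
> 2. For $0\leqslant k<J$, set $x_{k+1}=x_k-\gamma g_k$ and $R_{k+1}=(1-\gamma\mu)R_k+\gamma\mu r_k^2$.
> 3. **Return** the point $x_k$, $0\leqslant k<J$, with the smallest $r_k^2-R_k$.

Put $W_k=2\mu(f(x_k)-f^*)+(1-\theta)R_k$. By (4), $W_{k+1}\leqslant(1-\gamma\mu)W_k+\gamma\mu\Delta^2$, so $W_k\leqslant\Delta^2$ for all $k$. Consequently,
$$\sum_{k<J}(r_k^2-R_k)=\frac{R_J}{\gamma\mu}\leqslant\frac{\Delta^2}{(1-\theta)\gamma\mu},$$
and the selected index satisfies $(1-\theta)(r_k^2-R_k)\leqslant\theta\Delta^2$. Smoothness gives $\|p_k\|^2\leqslant2L(f(x_k)-f^*)$, and hence
$$\frac{\|p_k\|^2}{\kappa}\leqslant\Delta^2-(1-\theta)R_k\leqslant(1+\theta)\Delta^2-(1-\theta)r_k^2 .$$

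Let $\Delta'=\Delta/(1-\theta)$ and $z=\|p_k\|/\Delta'$. The last inequality implies $\|p_k\|^2/\kappa+r_k^2\leqslant(\Delta')^2$. If $z\geqslant1$, then $r_k\geqslant(z-1)\Delta'$ by (2). Thus $z^2/\kappa+(z-1)^2\leqslant1$, that is, $z\leqslant2\kappa/(\kappa+1)$. This bound also holds when $z<1$. We have proved the following.

**Theorem 1.** *Let $f$ be $L$-smooth and satisfy (1). Algorithm 1 makes $N+\lceil\kappa/\theta^2\rceil$ queries, and its output satisfies*
$$\|\nabla f(\widehat x)\|\leqslant\frac{2\kappa}{\kappa+1}\cdot\frac{\Delta_N}{1-\theta}.$$

## 4 Gradient Descent with an Output Rule for Convex Functions

For a convex function, every chord of the past trajectory carries information about the current gradient. Algorithm 2 combines chords of all lengths up to $S$, giving each scale about the same weight. Put
$$\ell=20+2\ln\kappa,\quad\lambda=\frac1{4\ell^2},\quad\theta=\frac\lambda{100},\quad S=\Bigl\lceil\frac{100\kappa}\theta\Bigr\rceil,\quad J=\Bigl\lceil\frac S\theta\Bigr\rceil,\quad\omega_s=\frac1{s(s+1)}.$$
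The harmonic sum $H=\sum_{s=1}^S1/s$ satisfies $H\leqslant12+\ln\kappa+2\ln\ell\leqslant\ell$.

> **Algorithm 2.** Output rule for convex functions and unknown $\Delta$.
>
> **Require:** $x_{\rm in}$, $L$, $\mu$, $N$.
> 1. Obtain $x_0$ by the warm-up. Make $S+J-1$ further steps with $\gamma=\theta/L$.
> 2. Write $y_{k,s}=g_{k-1}+\dots+g_{k-s}$, with $y_{k,0}=0$. For $S\leqslant k<S+J$, calculate
> $$A_k=\sum_{s=1}^S\omega_sy_{k,s},\qquad B_k=\sum_{s=1}^S\left(\frac{2\|y_{k,s}\|^2}{s(s+1)^2}-\frac{(1-\theta)r_{k-s}^2}{2s}\right),$$
> $$\Psi_k=(2+4\theta)r_{k-1}^2+2\lambda\bigl(B_k-2\langle g_{k-1},A_k\rangle\bigr)+\lambda^2\|A_k\|^2.$$
> 3. **Return** the point $x_k$ with the smallest $\Psi_k$.

We first show that $\Psi_k$ bounds $\|p_k\|^2$ up to a term independent of $k$. Fix $k$ and put $F_s=(f(x_{k-s})-f(x_k))/\gamma$. Since $x_{k-s}-x_k=\gamma y_{k,s}$, convexity gives
$$\langle p_k,y_{k,s}\rangle\leqslant F_s\leqslant\langle p_{k-s},y_{k,s}\rangle\leqslant\frac{s+1}4\|p_{k-s}\|^2+\frac{\|y_{k,s}\|^2}{s+1}. \tag{6}$$
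Multiply the upper bound by $2\omega_s$ and estimate $\|p_{k-s}\|^2$ by (3):
$$2\omega_sF_s\leqslant\frac{F_s-F_{s-1}}s+\frac{\Delta^2-(1-\theta)r_{k-s}^2}{2s}+\frac{2\|y_{k,s}\|^2}{s(s+1)^2}.$$
Summation by parts gives $\sum_{s=1}^S(F_s-F_{s-1})/s=\sum_{s=1}^S\omega_sF_s+F_S/(S+1)$. By (5), $F_S\leqslant\Delta^2/(2\gamma\mu)\leqslant S\Delta^2/200$. Summing over $s$ and using the lower bound in (6), we obtain
$$\langle p_k,A_k\rangle\leqslant\sum_{s=1}^S\omega_sF_s\leqslant B_k+\Bigl(\frac H2+\frac1{200}\Bigr)\Delta^2. \tag{7}$$

Next, $\|p_k-g_{k-1}\|^2\leqslant(\Delta+\theta r_{k-1})^2\leqslant(1+\theta)\Delta^2+2\theta r_{k-1}^2$. By the parallelogram identity,
$$\begin{aligned}\|p_k\|^2&=2r_{k-1}^2+2\|p_k-g_{k-1}\|^2-\|p_k-2g_{k-1}\|^2\\&\leqslant(2+4\theta)r_{k-1}^2+2(1+\theta)\Delta^2+2\lambda\langle p_k-2g_{k-1},A_k\rangle+\lambda^2\|A_k\|^2 .\end{aligned}$$
With (7), this becomes
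$$\|p_k\|^2\leqslant\Psi_k+(2+3\theta+\lambda H)\Delta^2. \tag{8}$$

It remains to estimate the average of $\Psi_k$. Define
$$V_k=\sum_{s=1}^{S-1}\omega_{s+1}\|y_{k,s}\|^2,\qquad\beta_s=\frac2{s(s+1)^2}-\omega_s+\omega_{s+1}=\frac2{s(s+1)^2(s+2)}.$$
The identity $2\langle g_{k-1},y_{k,s}\rangle=\|y_{k,s}\|^2+r_{k-1}^2-\|y_{k-1,s-1}\|^2$ gives
$$B_k-2\langle g_{k-1},A_k\rangle\leqslant V_{k-1}-V_k+\sum_{s=1}^S\beta_s\|y_{k,s}\|^2-\frac S{S+1}r_{k-1}^2-(1-\theta)\sum_{s=1}^S\frac{r_{k-s}^2}{2s}. \tag{9}$$
The gain comes from the difference between $S/(S+1)>0.99$ and
$$\sum_{s\geqslant1}s^2\beta_s=\sum_{s\geqslant1}\Bigl(\frac4{s+1}-\frac4{s+2}-\frac2{(s+1)^2}\Bigr)=4-\frac{\pi^2}3<0.72 .$$

By (3) and (5), the sum of $r_i^2$ over any $j$ consecutive indices is at most $(j+S/100)\Delta^2/(1-\theta)$. For $j\leqslant S$ this is at most $2S\Delta^2$. For the whole run it gives
$$Q:=\sum_{i=0}^{S+J-2}r_i^2\leqslant(1+3\theta)J\Delta^2 .$$
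Let $\sum_k$ run over $S\leqslant k<S+J$. For $1\leqslant s\leqslant S$, these bounds and the Cauchy–Schwarz and Minkowski inequalities give
$$Q-4S\Delta^2\leqslant\sum_kr_{k-s}^2\leqslant Q,\qquad\sum_k\|y_{k,s}\|^2\leqslant s^2Q,$$
$$\sum_k\|A_k\|^2\leqslant H^2Q,\qquad V_{S-1}\leqslant2HS\Delta^2 .$$

Substitute (9) into $\Psi_k$ and sum over $k$. The terms $V_k\geqslant0$ telescope, and the coefficient $2+4\theta-2\lambda S/(S+1)$ of $r_{k-1}^2$ is positive. Hence
$$\sum_k\Psi_k\leqslant\Bigl(2+4\theta-\frac\lambda2-\lambda(1-\theta)H+\lambda^2H^2\Bigr)Q+8\lambda HS\Delta^2 .$$
We have $\lambda^2H^2\leqslant\lambda/4$, $8\lambda H\leqslant1$ and $S\leqslant\theta J$. So the bracket is at most $2+5\theta-\lambda/4-\lambda H$, which lies in $(0,2)$, and
$$\min_k\Psi_k\leqslant\Bigl(2+12\theta-\frac\lambda4-\lambda H\Bigr)\Delta^2 .$$
By (8), the selected point satisfies $\|p_k\|^2\leqslant(4+15\theta-\lambda/4)\Delta^2=(4-\lambda/10)\Delta^2$. Taking the square root gives the following result.

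**Theorem 2.** *Let $f$ be convex and $L$-smooth and satisfy (1). Algorithm 2 makes $N+O(\kappa\ell^4)$ queries, and its output satisfies*
$$\|\nabla f(\widehat x)\|\leqslant\Bigl(2-\frac1{160\,\ell^2}\Bigr)\Delta_N,\qquad\ell=20+2\ln\kappa .$$

**Remark 1.** The constants are not optimized, and for moderate $\kappa$ Theorem 1 gives the better number. The dependence on $\kappa$ in both theorems is optimal, as the next section shows.

**Remark 2.** Accurate function values make the selection easy. Suppose that $|\widetilde f-f|\leqslant\delta$. Make $J$ steps with $\theta=1$ and return the iterate with the smallest $\widetilde f(x_k)-\widetilde f(x_{k+1})$. By (3), $\|p_k\|^2\leqslant\Delta^2+4L\delta+O(1/J)$.

## 5 Worst-Case Examples

In both examples we first answer the queries of an arbitrary method. We then choose a function that is consistent with the answers and has a large gradient at the output. By translation, we may take $x_{\rm in}=0$.

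### 5.1 A PL function of two variables

Let $\kappa>205$. The change $f(x)\mapsto\Delta^2f(x/\Delta)$ preserves $L$ and $\mu$, so we may take $\Delta=1$. Put
$$\nu=5\mu,\qquad K=L-5\nu,\qquad w=\frac2{\sqrt{K\nu}},\qquad r=\sqrt{1-\frac{36\nu}K}.$$
Answer every query $(x,y)\in\mathbb R^2$ by $(r,\nu y)$, and let $(\widehat x,\widehat y)$ be the output. Choose $y_0\in\{-w,w\}$ with $|\widehat y-y_0|\geqslant w$.

Let $\chi$ be the even function equal to $2t^2$ on $[0,\frac12]$, to $1-2(1-t)^2$ on $[\frac12,1]$, and to $1$ on $[1,\infty)$. Then $\chi(t)\leqslant2t^2$, $t\chi'(t)\geqslant0$, $|\chi'|\leqslant2$, and $|\chi''|\leqslant4$ almost everywhere. With $u=y-y_0$, define
$$f(x,y)=\frac\nu2u^2+\chi\Bigl(\frac uw\Bigr)\varphi(x),\qquad\varphi(x)=\int_{-\infty}^x\bigl(2r-K|s-\widehat x|\bigr)_+\,ds .$$

Since $0\leqslant\varphi\leqslant\nu w^2$, we have $f^*=0$, $f\leqslant\frac52\nu u^2$ and $|\partial_yf|\geqslant\nu|u|$. This proves (1), and also $f(0,0)\leqslant10/K\leqslant2/\mu$.

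The absolute values of the entries of the Hessian are bounded almost everywhere by those of the positive semidefinite matrix
$$\begin{pmatrix}K&2\sqrt{K\nu}\\2\sqrt{K\nu}&5\nu\end{pmatrix}.$$
Its trace is $L$, so $f$ is $L$-smooth.

Finally, $|\partial_xf-r|\leqslant r$, $|\partial_yf-\nu y|\leqslant3\nu w$, and $r^2+9\nu^2w^2=1$. So the answers satisfy (2). At the output, $\partial_xf=2r$.

**Theorem 3.** *Let $\kappa>205$ and $n=2$. For every method, with any number of queries, there are an $L$-smooth function satisfying (1) and an inexact gradient such that $f(x_{\rm in})-f^*\leqslant2\Delta^2/\mu$ and the gradient at the output has norm at least*
$$2\Delta\sqrt{1-\frac{180}{\kappa-25}}.$$

### 5.2 A vector field whose zero is hard to find

**Lemma 1.** *There is an absolute constant $\Lambda$ with the following property. Let $12T<e^{m/800}$, and let points $u^1,\dots,u^T\in\mathbb R^m$ be presented one at a time. Each can be assigned a unit vector $h(u^k)$, before the next is presented, so that*
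$$\|h(u^k)-h(u^l)\|\leqslant\Lambda\|u^k-u^l\|,\qquad\langle h(u^k),u^k\rangle\geqslant0\ \text{ whenever }\|u^k\|\geqslant1 .$$

*Proof.* Put $v_0=0$. After receiving $u^k$, choose unit vectors $v_{5k-4},\dots,v_{5k}$ successively. Require $|\langle v_i,w\rangle|\leqslant\|w\|/20$ whenever $w$ is an earlier $v_j$ or one of $u^1,\dots,u^k$. Each condition excludes at most a fraction $2e^{-m/800}$ of the sphere [2, Lemma 2.2]. There are at most $6T$ conditions, so the choice is possible.

Let $\Gamma$ be the piecewise linear path on $[0,5T]$ with $\Gamma(i)=v_i$, extended by constants outside this interval. It is 2-Lipschitz. Taking the scalar product with $v_i$, where $i$ is the integer nearest to $t$, we get
$$\|\Gamma(t)-\alpha\Gamma(t')\|\geqslant\tfrac13\qquad\text{for }0\leqslant t'\leqslant t-2,\ \ t\leqslant5T,\ \ \alpha\in[0,1], \tag{10}$$
$$\|\Gamma(t)-u^k\|\geqslant\tfrac13\qquad\text{for }5k-4\leqslant t\leqslant5T. \tag{11}$$
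For (11) this argument applies when $\|u^k\|\leqslant2$; otherwise the claim is obvious.

Let $\eta=1/40$, and let $d(u)$ be the distance from $u$ to the path. For $d(u)<4\eta$ put
$$s(u)=\frac{\int_0^{5T}t\,\psi(u,t)\,dt}{\int_0^{5T}\psi(u,t)\,dt},\qquad\psi(u,t)=\bigl(5\eta-\|u-\Gamma(t)\|\bigr)_+ .$$
The denominator is at least $\eta^2/8$. By (10), all $t\in[0,5T]$ with $\|u-\Gamma(t)\|<6\eta$ lie in an interval of length 2. Hence $s$ is locally Lipschitz with an absolute constant. Also $|s(u)-t_0|\leqslant2$, where $t_0\in[0,5T]$ gives a point of the path nearest to $u$. Define
$$\Phi(u)=\begin{cases}\Gamma(s+4),&d\leqslant\eta,\\ \Gamma(s+12-8d/\eta),&\eta\leqslant d\leqslant2\eta,\\ (3-d/\eta)\,\Gamma(s-4),&2\eta\leqslant d\leqslant3\eta,\\ 0,&d\geqslant3\eta,\end{cases}$$
with $s=s(u)$ and $d=d(u)$. This map takes values in the unit ball and is Lipschitz with an absolute constant. By (11), $s(u^k)\leqslant5k-4$ whenever it is defined, and $\Phi(u^k)$ depends only on $v_1,\dots,v_{5k}$. So $\Phi(u^k)$ is known at step $k$.

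We claim that $\|u-\Phi(u)\|\geqslant\eta$ for $u=u^k$. This is clear if $d\geqslant\eta$ and $\Phi(u)$ lies on the path. That covers the second and fourth lines, and the third line when $s\leqslant4$. In the first line $s+4\geqslant t_0+2$, and in the remaining case $0<s-4\leqslant t_0-2$. In both cases (10) gives $\|\Phi(u)-\Gamma(t_0)\|\geqslant\frac13$, so $\|u-\Phi(u)\|\geqslant\frac13-3\eta>\eta$.

Therefore $h(u)=(u-\Phi(u))/\|u-\Phi(u)\|$ has both required properties. ∎

### 5.3 A strongly convex function

We use $M$ copies of this field in orthogonal blocks, at geometrically decreasing scales. If the answer in a block is $ah$, then the true gradients $0$ and $2ah$ produce the same error $a$. Near the output, every block will have a gradient close to $2ah$. Further away, the field changes and the finer blocks are switched to zero. The additional error is charged to the scale at which the switch occurs.

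The next lemma provides the pieces. Put $E(u)=\frac12(\|u\|-1)_+^2$.

**Lemma 2.** *There is an absolute constant $A$ such that, for every $z\in\mathbb R^m$ and every unit vector $e$, there are smooth functions $\varphi,q$ on $\mathbb R^m$ with the following properties.*

1. *The functions, their gradients and their Hessians are bounded in norm by an absolute constant.*
2. *If $\|u-z\|\leqslant1$, then $\varphi(u)=\langle e,u-z\rangle$ and $q(u)=\|u-z\|^2$. Otherwise $q(u)\geqslant1$.*
3. *The function $AE+t\varphi+wq$ is convex for all $t\in[0,3]$ and $w\in[0,1]$.*

*Proof.* Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. Let $R=7$ if $\|z\|\leqslant5$, and $R=1$ otherwise. With $\zeta(u)=\chi(\|u-z\|/R)$, put
$$\varphi=\zeta\,\langle e,u-z\rangle,\qquad q=\zeta\,\|u-z\|^2+1-\zeta .$$
Properties 1 and 2 are immediate. On the ball $\|u\|\leqslant2$ the function $\zeta$ is constant, so $t\varphi+wq$ has a positive semidefinite Hessian there. Outside this ball $\nabla^2E\succeq\frac12I$, and a large absolute $A$ gives property 3. ∎

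**The answers.** Let $m=\lfloor n/M\rfloor$. Write $x=(x_1,\dots,x_M,x')$ with $x_i\in\mathbb R^m$, where $x'$ holds the remaining coordinates. For an absolute constant $D\geqslant2$ chosen below, put
$$a_i=D+\min\{i,M-i\}\quad(0\leqslant i\leqslant M),\qquad\rho_i=2^{-i}a_i,\qquad u_i=\frac{x_i}{\rho_i},$$
$$f_0(x)=\frac12\|x\|^2+A\sum_{i=1}^Ma_i\rho_iE(u_i).$$
Apply Lemma 1 separately in each block, obtaining fields $h_i$. Answer the query $x$ by
$$\nabla f_0(x)+G(x),\qquad G(x)=\bigl(a_1h_1(u_1),\dots,a_Mh_M(u_M),0\bigr). \tag{12}$$
We count the starting point and the output $\widehat x$ as two more queries. Lemma 1 thus allows the method $N$ queries whenever $12(N+2)<e^{m/800}$.

**The function.** Put $z_i=\widehat x_i/\rho_i$ and $e_i=h_i(z_i)$, and take $\varphi_i,q_i$ from Lemma 2. For numbers $t_i\in[1,3]$ chosen below and $1\leqslant j\leqslant M$, set
$$U_j(x)=\sum_{i\leqslant j}a_i\rho_i\bigl(t_i\varphi_i(u_i)+2^{i-j}q_i(u_i)\bigr)-2^{-j}a_j^2 .$$
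Let $\tau=2^{-M}$, and define
$$f=f_0+\sigma(U_1,\dots,U_M),\qquad\sigma(v)=\max_{\pi}\Bigl(\langle\pi,v\rangle-\frac\tau2\|\pi\|^2\Bigr),$$
where $\pi$ ranges over the probability simplex in $\mathbb R^M$.

The function $\sigma$ is convex and nondecreasing in each argument. Adding a number to all its arguments adds that number to its value. By Lemma 2, each $f_0-\frac12\|x\|^2+U_j$ is convex. Hence $f$ is 1-strongly convex.

The gradient of $\sigma$ is the projection $\pi$ of $v/\tau$ onto the simplex. It is $1/\tau$-Lipschitz, and $\pi_j>0$ implies $v_j\geqslant\max_iv_i-\tau$. Call $j$ *active* at $x$ if $U_j(x)\geqslant\max_iU_i(x)-\tau$. Then $\nabla f-\nabla f_0$ is a convex combination of the gradients $\nabla U_j$ with $j$ active.

**The error of the answers.** Let $x$ be a query, let $j$ be active at $x$, and put $Z_j=\sum_{i\leqslant j}a_i^2q_i(u_i)$. For $j\geqslant2$,
$$-1\leqslant2^j(U_j-U_{j-1})=a_j^2\bigl(t_j\varphi_j+2q_j-1\bigr)+2a_{j-1}^2-Z_j .$$
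Since $a_{j-1}\leqslant2a_j$, we obtain
$$Z_j\leqslant Ca_j^2. \tag{13}$$
For $j=1$ this holds because $q_1$ is bounded.

If $\|u_i-z_i\|\leqslant1$, then
$$\|t_i\nabla\varphi_i-h_i\|^2=(t_i-1)^2+t_i\|e_i-h_i\|^2\leqslant(t_i-1)^2+3\Lambda^2q_i ,$$
with all functions evaluated at $u_i$. Otherwise $q_i\geqslant1$ and the left-hand side is bounded. So in both cases, for $i\leqslant j$,
$$\|t_i\nabla\varphi_i+2^{i-j}\nabla q_i-h_i\|^2\leqslant(t_i-1)^2+Cq_i+C2^{i-j}.$$
Multiply by $a_i^2$ and sum. Use (13) and the bound $\sum_{i\leqslant j}2^{i-j}a_i^2\leqslant Ca_j^2$, which follows from $a_i\leqslant(1+j-i)a_j$. The result is
$$\|\nabla U_j(x)-G(x)\|^2\leqslant\sum_{i\leqslant j}(t_i-1)^2a_i^2+C_0a_j^2+\sum_{i>j}a_i^2. \tag{14}$$
Here $C_0\geqslant1$ is absolute. In particular, it does not depend on $D\geqslant2$ or on $t_i\in[1,3]$.

We now choose the parameters so that the right-hand side of (14) does not depend on $j$:
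$$D=3C_0,\qquad b_i=\sqrt{a_i^2+C_0(a_{i-1}^2-a_i^2)},\qquad t_i=1+\frac{b_i}{a_i}.$$
Since $C_0|a_{i-1}^2-a_i^2|\leqslant Da_i\leqslant a_i^2$, the roots are defined, $t_i\in[1,3]$, and $|b_i-a_i|\leqslant D$. The sum in (14) telescopes, and its right-hand side equals
$$\Delta_0^2:=W+C_0D^2,\qquad W=\sum_{i=1}^Ma_i^2 .$$
By convexity of the ball, every answer (12) is within $\Delta_0$ of $\nabla f(x)$. Setting $\widetilde\nabla f=\nabla f$ at all other points gives an inexact gradient with noise level $\Delta_0$. The answer at the origin has norm $\sqrt W$, so $\|\nabla f(0)\|\leqslant2\Delta_0$.

**The gradient at the output.** We have $U_j(\widehat x)=-2^{-j}a_j^2$ and $a_j\geqslant a_M=D$. So only $j=M$ is active at $\widehat x$, and
$$\nabla f(\widehat x)=\nabla f_0(\widehat x)+p,\qquad p=\bigl((a_1+b_1)e_1,\dots,(a_M+b_M)e_M,0\bigr).$$
Because $a_0=a_M$, we have $\sum_ib_i^2=W$. Therefore
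$$\|p\|^2=4W-\sum_{i=1}^M(a_i-b_i)^2\geqslant4W-D^2M .$$
Lemma 1 gives $\langle\nabla E(z_i),e_i\rangle\geqslant0$ and $\langle z_i,e_i\rangle\geqslant-1$. Hence
$$\langle\nabla f_0(\widehat x),p\rangle\geqslant-3\sum_ia_i\rho_i\geqslant-3\sum_{i\geqslant1}2^{-i}(D+i)^2\geqslant-C .$$
Since $W\geqslant(\sum_ia_i)^2/M\geqslant M^3/16$, we conclude that
$$\|\nabla f(\widehat x)\|^2\geqslant4\Delta_0^2-CM\geqslant\Bigl(4-\frac C{M^2}\Bigr)\Delta_0^2 .$$

**Smoothness and scaling.** The gradients of $f_0$ and $U_j$ are $C2^M$-Lipschitz, and $\|\nabla U_j\|^2\leqslant CW\leqslant CM^3$ everywhere. By the chain rule, the Lipschitz constant of $\nabla f$ is at most $C2^M+CM^4/\tau\leqslant L_0:=C3^M$.

Suppose that $\kappa\geqslant L_0$, and put $\mu'=L/L_0\geqslant\mu$. Replace $f(x)$ by
$$\frac{\Delta^2}{\mu'\Delta_0^2}\,f\Bigl(\frac{\mu'\Delta_0}{\Delta}\,x\Bigr),$$
and rescale the queries and answers accordingly. This scaling is fixed before the method starts. The new function is $L$-smooth and $\mu$-strongly convex, and the noise level is $\Delta$. Moreover $\|\nabla f(0)\|\leqslant2\Delta$, so $f(0)-f^*\leqslant2\Delta^2/\mu$. We have proved the main lower bound.

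**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $M\geqslant1$ be an integer, let $\kappa\geqslant C3^M$, and let a method make at most $N$ queries, where*
$$12(N+2)<\exp\bigl(\lfloor n/M\rfloor/800\bigr).$$
*Then there are an $L$-smooth, $\mu$-strongly convex function on $\mathbb R^n$ and an inexact gradient such that $f(x_{\rm in})-f^*\leqslant2\Delta^2/\mu$ and*
$$\|\nabla f(\widehat x)\|\geqslant\Bigl(2-\frac C{M^2}\Bigr)\Delta .$$

**Remark 3.** Before scaling, $|f-f_0|\leqslant C$, and $f_0$ does not depend on the run. So Theorem 4 also holds when the method receives $\delta$-inexact function values, provided $\delta\geqslant C3^M\Delta^2/L$. The oracle simply returns the rescaled $f_0$.

### 5.4 The resulting bounds

For strongly convex functions the obstacle is the number of queries, as we now check. Let $x_*$ be the minimizer, and let $f(x_{\rm in})-f^*\leqslant2\Delta^2/\mu$, so that $\|x_{\rm in}-x_*\|\leqslant2\Delta/\mu$.

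For $\varepsilon\in(0,1]$, take a cubic grid with cells of diameter $\rho=\varepsilon\Delta/L$. Let $P$ be the piecewise multilinear interpolation of $\widetilde\nabla f$ from its nodes. Then $P$ is continuous and $\|P-\nabla f\|\leqslant(1+\varepsilon)\Delta$. On the sphere $\|x-x_*\|=2\Delta/\mu$, strong convexity gives $\langle P(x),x-x_*\rangle\geqslant0$. By Brouwer's theorem, $P$ has a zero in the ball bounded by this sphere, hence within $4\Delta/\mu$ of $x_{\rm in}$.

To locate such a zero, it suffices to query the nodes within $4\Delta/\mu+\rho$ of $x_{\rm in}$. Comparing volumes, their number is at most $\bigl(\sqrt{2\pi e}\,(4\kappa/\varepsilon+2)\bigr)^n\leqslant(25\kappa/\varepsilon)^n$.

**Theorem 5.** *For $L$-smooth, $\mu$-strongly convex functions with $f(x_{\rm in})-f^*\leqslant2\Delta^2/\mu$, and for $\varepsilon\in(0,1]$, some method guarantees $\|\nabla f(\widehat x)\|\leqslant(1+\varepsilon)\Delta$ with at most $(25\kappa/\varepsilon)^n$ queries.*

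Now let $N\to\infty$ in Theorems 1 and 2, and $\theta\to0$ in Theorem 1. In Theorem 4, take $M=\lfloor\log_3(\kappa/C)\rfloor$ to bound $c_{\rm sc}$, and $M$ of order $(2-c)^{-1/2}$ to treat a fixed ratio $c$. For bounded $\kappa$, the upper bounds on the gaps below are trivial. Together with Theorems 3 and 5, this gives the following.

**Theorem 6.** *There is an absolute constant $C$ such that, for all $\kappa\geqslant2$,*
$$\frac2{\kappa+1}\leqslant2-c_{\rm PL}(\kappa)\leqslant\frac C\kappa,\qquad\frac1{C\ln^2\kappa}\leqslant2-c_{\rm cvx}(\kappa)\leqslant2-c_{\rm sc}(\kappa)\leqslant\frac C{\ln^2\kappa}.$$
*The gains $2/(\kappa+1)$ and $1/(C\ln^2\kappa)$ are approached by methods that do not use $\Delta$ and whose number of queries does not depend on $n$.*

*Moreover, fix $c\in(1,2)$ and $\kappa\geqslant\exp\bigl(C/\sqrt{2-c}\bigr)$. Then the least number of queries that guarantees the ratio $c$ for strongly convex functions is $e^{\Theta(n)}$ as $n\to\infty$.*

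## Conclusion

A threshold on the inexact gradient certifies at best a true gradient of norm $2\Delta$. By using the whole trajectory, one can improve the factor 2 by order $1/\kappa$ under the PL-condition and by order $1/\log^2\kappa$ with convexity, without knowing the noise level. No deterministic method with polynomially many inexact gradients improves these orders. For strongly convex functions, any ratio above 1 can be reached at exponential cost. The sharp constants in Theorem 6 remain open, and our lower bounds do not cover randomized methods that are allowed to fail.
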